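# The Exact Multiplicative Depth of FFTs on the Radix-2 Flowgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

The common fast Fourier transforms of size $n=2^m$ use one flowgraph and differ only in their twiddle factors. Haynal and Haynal described the family of all valid assignments of twiddle factors and searched it for low operation counts. We ask how few multiplications a member of this family can have on its worst input-to-output path, when multiplication by $\pm1$ and $\pm i$ is free. This *depth* is $\lfloor (m-1)/2\rfloor$ for the radix-4 and split-radix algorithms.

We determine the minimum depth on this flowgraph for every $n$. With at most one multiplication per node it is $\lceil m/3\rceil$ for $m\ge5$, and it can be reached within the split-radix count of $4n\log_2n-6n+8$ real operations. If a node may multiply its two outputs separately, it is $\lceil m/4\rceil$ for $m\ge6$. The constructions use only $n^{th}$ roots of unity, while the lower bounds allow arbitrary nonzero twiddle factors. For number-theoretic transforms with only $\pm1$ free and one multiplication per node, the minimum is $\lfloor m/2\rfloor+1$ for $m\ge3$, against the usual $m-1$, and no extra multiplications are needed.

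## 1. Introduction

Since the work of Cooley and Tukey [1], FFTs have mostly been compared by their number of real additions and multiplications, or FLOPs. For $n=2^m$ the split-radix algorithm [2, 3] uses $4nm-6n+8$ FLOPs. Rescaling the twiddle factors lowers the leading constant to $34/9$ [4, 5], and reorganizing the additions lowers it to $15/4$ [6]. With unrestricted circuits and exact arithmetic, $o(n\log n)$ operations have recently been reported [7].

Haynal and Haynal [8] kept the flowgraph of the common algorithms fixed. They showed that it supports a very large family of FFTs, obtained by choosing a weight freely at each node. Their SMT search found members of sizes 256 and 512 that use only roots of unity and need fewer FLOPs than the split-radix.

This paper asks a different question about that family: *how many multiplications must be performed one after another?* We call the largest number of nontrivial multiplications on a path the depth. An FFT of depth $D$ can be run in $D$ rounds of multiplications. If its twiddle factors are stored with relative error $\varepsilon$, each entry of the matrix it realizes has relative error at most $(1+\varepsilon)^D-1$. If they are rounded to $b$ fractional bits and nothing else is rounded, the data gain at most $bD$ fractional bits. Growth of this kind is one reason radix-4 is preferred to radix-2 for encrypted data [9].

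The radix-2 FFT has depth $m-2$. The radix-4 and split-radix FFTs have depth $\lfloor(m-1)/2\rfloor$, the lowest we know of for an earlier algorithm on this flowgraph with one multiplication per node. We prove that the minimum for such algorithms is exactly $\lceil m/3\rceil$ when $m\ge5$, and that it can be reached without exceeding the split-radix FLOP count. With two multiplications allowed per node, the minimum is exactly $\lceil m/4\rceil$ when $m\ge 6$. Both are cases of Theorem 6.1, which holds over any field with a primitive $n^{th}$ root of unity.

The restriction to the flowgraph is essential. Direct evaluation and Winograd's algorithms [10] have depth one, at the price of more additions. On the flowgraph itself, twiddle factors have been relocated to simplify rotations [11] and to shrink coefficient tables [12]. We have not found an earlier study of the minimum depth.

We borrow several ideas. The family and its changes of weight come from [8], and the partition in Section 5.1 parallels the one used there. The expansion of twiddle exponents into products of bits is standard; see [11]. The construction in Section 3 uses the folklore two-player hat strategy, in which one player bets that two bits agree and the other that they differ; see [13]. The switching in Section 5.2 is the usual operation on gain graphs [14].

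Section 2 restates the problem in terms of node labels. Section 3 constructs shallow labelings, and Section 4 proves that they are optimal. Section 5 controls the operation count, and Section 6 collects the results. No proof relies on computer search.

### 1.1 Definitions

Let $n=2^m$, let $K$ be a field with a primitive $n^{th}$ root of unity $\omega$, and put $\omega_{2^d}=\omega^{n/2^d}$. The DFT is $X(k)=\sum_j a_j\omega^{jk}$. We write
$$j=\sum_{s=1}^m x_s2^{m-s},\qquad k=\sum_{t=1}^m y_t2^{t-1},\qquad x_s,y_t\in\{0,1\},$$
so that
$$\omega^{jk}=\prod_{1\le t\le s\le m}\left(\omega_{2^{s-t+1}}\right)^{x_sy_t}.\tag{1}$$

**Definition 1.1.** The **flowgraph of order $r$** has rows $0,\dots,r$. The nodes of row $t$ are the words
$$v_t(x,y)=(y_1\dots y_t\mid x_{t+1}\dots x_r),\qquad x,y\in\{0,1\}^r,$$
and the edges are $v_{t-1}(x,y)\to v_t(x,y)$. The **path** $(x,y)$ is $v_0(x,y),\dots,v_r(x,y)$. Rows $1,\dots,r-1$ are **interior**. For $a<b$, fixing $y_1,\dots,y_a$ and $x_{b+1},\dots,x_r$ selects a flowgraph of order $b-a$, called a **block** between rows $a$ and $b$.

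For $r=m$ this is the flowgraph of [8], and $(x,y)$ is the only path from $a_j$ to $X(k)$. In the notation of [8], $v_t(x,y)$ has stride $2^{m-t}$, base $j\bmod 2^{m-t}$ and weight stride $2^{m-t}k\bmod n$.

**Definition 1.2.** An **FFT** assigns a nonzero **twiddle factor** in $K$ to each edge and each output of the flowgraph of order $m$, so that the product along every path $(x,y)$, including its output, is $\omega^{jk}$.

**Definition 1.3.** Fix a subgroup $\Gamma\subseteq K^\times$ of **free** constants. Other constants are **costly**. For $1\le q<m$, we say that $\Gamma$ has **level** $q$ if it contains $\omega_{2^q}$ but not $\omega_{2^{q+1}}$.

The usual complex model, $\Gamma=\{\pm1,\pm i\}$, has level 2. So does the group of all nonzero real and purely imaginary numbers. The usual model for number-theoretic transforms, $\Gamma=\{\pm1\}$, has level 1.

**Definition 1.4.** The **depth** of an FFT is the largest number of costly twiddle factors on a path. An FFT is **shared** if, at every node with two outgoing edges, the ratio of their twiddle factors is free.

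A shared FFT needs at most one costly multiplication per node. All the traditional algorithms are shared.

## 2. A Labeling Representation for a Family of FFTs

Depth depends only on the classes of the twiddle factors modulo $\Gamma$. In this section we pass to those classes, which lets us treat shared and unshared FFTs together.

### 2.1 Labelings

Let $A$ be an abelian group, written additively. A sequence $c_0,c_1,\dots$ in $A$ has **gap** $\rho\ge1$ if
$$c_0=\dots=c_{\rho-1}=0,\qquad c_\rho\ne0.$$
Define the following functions of $(x,y)$:
$$\Phi[a,b]=\sum_{a\le t\le s\le b}c_{s-t}\,x_sy_t.$$
We discard the terms with $s-t<\rho$, since they vanish. The term with indices $t,s$ is a function of the node $v_u(x,y)$ whenever $t\le u<s$. We then say that it is **visible** in row $u$.

**Definition 2.1.** A **labeling of order $r$** is a map $f$ from the nodes of the flowgraph of order $r$ to $A$ such that
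$$\sum_{t=0}^r f(v_t(x,y))=\Phi[1,r]\qquad\text{for all }x,y.$$
Its **depth** is the largest number of nonzero labels on a path. Its **interior depth** is defined in the same way, counting only interior rows.

### 2.2 Correspondence to FFTs

Take $A=K^\times/\Gamma$, where $\Gamma$ has level $q$, and let $c_d$ be the class of $\omega_{2^{d+1}}$. This sequence has gap $q$. The shifted sequence $0,c_0,c_1,\dots$ has gap $q+1$. Let $A_0\subseteq A$ be the group of classes of $n^{th}$ roots of unity.

**Property 2.1.** Each of the following translations preserves depth.

1. A shared FFT gives a labeling of order $m$ for $(c_d)$. Conversely, such a labeling with values in $A_0$ gives a shared FFT whose twiddle factors are $n^{th}$ roots of unity.
2. Any FFT gives a labeling of order $m+1$ for the shifted sequence. Conversely, such a labeling with values in $A_0$ that vanishes in rows $0$ and $m+1$ gives an FFT whose twiddle factors are $n^{th}$ roots of unity.

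*Proof.* For a shared FFT, label each node with the common class of the twiddle factors leaving it. This is a labeling by (1).

For an arbitrary FFT, an edge from row $t-1$ to row $t$ is specified by $y_1,\dots,y_t$ and $x_t,\dots,x_m$. Put $x'_{s+1}=x_s$ and introduce dummy bits $x'_1$ and $y_{m+1}$. The edges are then exactly the interior nodes of the flowgraph of order $m+1$ in the bits $x',y$. Label each with the class of its twiddle factor. Label row $0$ with zero and row $m+1$ with the classes of the output factors. The function $\Phi[1,m+1]$ of the shifted sequence equals the original $\Phi[1,m]$, so this is a labeling.

In both converses we are given classes $f(e)\in A_0$ on the edges and outputs, with the correct path sums, and we must lift them. Let $g$ be the radix-2 FFT that places the factors of (1) with a given $s$ on the edge entering row $s$. Write $\bar g$ for its classes. Then $\delta=f-\bar g$ sums to zero along every path.

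Let $W(v)$ be the sum of $\delta$ along a route from row $0$ to $v$. It does not depend on the route, because two routes can be continued to an output in the same way. Hence $\delta(u\to v)=W(v)-W(u)$, and $\delta=-W(v)$ on the output at $v$.

Choose an $n^{th}$ root of unity $w(v)$ in the class $W(v)$, with $w=1$ in row $0$. Multiply $g(u\to v)$ by $w(v)/w(u)$, and divide the output factor at $v$ by $w(v)$. Path products are unchanged, and the new twiddle factors have the classes $f$. ∎

The last step is the change of weights in Algorithm 1 of [8].

## 3. Generating Shallow FFTs

In Sections 3 and 4, $(c_d)$ is any sequence with gap $\rho$.

Every term of $\Phi[1,r]$ is visible in some row divisible by $\rho$. Placing the terms in those rows uses one nonzero label per $\rho$ rows, which for $\rho=2$ is the radix-4 pattern. We improve this to one per $\rho+1$ rows.

### 3.1 A Two-Sided Recursion

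The terms containing $y_1$ could be placed in row $0$ if that row knew $y_1$. Those containing $x_r$ could be placed in row $r$ if that row knew $x_r$. We let row $0$ guess that $y_1=x_r$ and row $r$ guess that $y_1\ne x_r$. Exactly one guess is right on each path, and every interior node knows which. The right guess gains a row. The wrong guess is repaired by a label that was needed anyway.

**Theorem 3.1.** For every $r\ge1$ there is a labeling $F_r$ of order $r$ with interior depth at most $\lfloor r/(\rho+1)\rfloor$. Its labels $\alpha(x)$ in row $0$ do not depend on the first $\rho$ bits of $x$, and its labels $\beta(y)$ in row $r$ do not depend on the last $\rho$ bits of $y$. All labels are integer combinations of the $c_d$.

*Proof.* If $r\le\rho$, use zero labels. If $\rho<r\le2\rho$, every term is visible in row $\rho$, so place $\Phi[1,r]$ there and zero elsewhere.

Let $r>2\rho$ and $r'=r-\rho-1$. Let $\alpha'$ and $\beta'$ be the labels in the first and last rows of $F_{r'}$. Put
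$$P=\sum_{s=\rho+1}^{r}c_{s-1}x_s,\qquad Q=\sum_{t=1}^{r-\rho}c_{r-t}y_t,$$
so that
$$\Phi[1,r]=y_1P+\Phi[2,r]=x_rQ+\Phi[1,r-1].$$
Label rows $0$ and $r$ with
$$\alpha=\alpha'(x_2,\dots,x_{r-\rho})+x_rP,\qquad \beta=\beta'(y_{\rho+1},\dots,y_{r-1})+(1-y_1)Q.\tag{2}$$
By induction these have the required independence.

Every interior node contains both $y_1$ and $x_r$, so the following two cases concern disjoint sets of nodes. Interior labels not mentioned are zero.

*Case $y_1=x_r$.* Give each block between rows $1$ and $r-\rho$ the interior labels of $F_{r'}$. In row $r-\rho$ place
$$\gamma_{=}=\Phi[2,r]-\Phi[2,r-\rho]+\beta'(y_2,\dots,y_{r-\rho})-\beta.\tag{3}$$
This is a function of the node. Indeed, the terms of $\Phi[2,r]-\Phi[2,r-\rho]$ have $t\le r-\rho<s$, and $\beta$ involves only $y_1,\dots,y_{r-\rho}$. The interior of the block contributes
$$\Phi[2,r-\rho]-\alpha'(x_2,\dots,x_{r-\rho})-\beta'(y_2,\dots,y_{r-\rho})$$
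to a path. Adding $\alpha+\gamma_{=}+\beta$ gives $x_rP+\Phi[2,r]=\Phi[1,r]$.

*Case $y_1\ne x_r$.* Give each block between rows $\rho$ and $r-1$ the interior labels of $F_{r'}$. In row $\rho$ place
$$\gamma_{\ne}=\Phi[1,r-1]-\Phi[\rho+1,r-1]+\alpha'(x_{\rho+1},\dots,x_{r-1})-\alpha.\tag{4}$$
This is a function of the node, because the terms of the first difference have $t\le\rho<s$ and $\alpha$ involves only $x_{\rho+1},\dots,x_r$. The same cancellation gives the path sum $(1-y_1)Q+\Phi[1,r-1]=\Phi[1,r]$.

In either case a path meets one copy of the interior of $F_{r'}$ and at most one further nonzero interior label. ∎

**Example 3.1.** Take $\rho=2$ and $r=5$. Write labels as exponents of $\omega_{32}$ modulo 8, so that $c_2=4$, $c_3=2$ and $c_4=1$. Then
$$\Phi[1,5]=y_1(4x_3+2x_4+x_5)+y_2(4x_4+2x_5)+4y_3x_5,$$
and $F_5$ is as follows.

| Row | Nodes | Label |
|---|---|---|
| 0 | all | $x_5(4x_3+2x_4+1)$ |
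| 2 | $y_1\ne x_5$ | $4x_4y_2+(1-2x_5)(4x_3+2x_4)-x_5$ |
| 3 | $y_1=x_5$ | $4x_4y_2+(2x_5-1)(2y_2+4y_3)$ |
| 5 | all | $(1-y_1)(2y_2+4y_3)$ |

Each path meets at most one nonzero interior label, where the radix-4 pattern uses two.

### 3.2 The First and Last Rows

**Theorem 3.2.** For $r>2\rho$ there is a labeling $G_r$ of order $r$ with depth at most $\lfloor (r+2)/(\rho+1)\rfloor$. It vanishes in rows $0$ and $r$, and its labels are integer combinations of the $c_d$.

*Proof.* Put a full copy of $F_{r-2\rho}$ on every block between rows $\rho$ and $r-\rho$. This accounts for $\Phi[\rho+1,r-\rho]$. The terms with $t\le\rho$ are visible in row $\rho$, and we add them there. The remaining terms have $t>\rho$ and $s>r-\rho$. They are visible in row $r-\rho$, and we add them there. The depth is at most
$$2+\left\lfloor\frac{r-2\rho}{\rho+1}\right\rfloor=\left\lfloor\frac{r+2}{\rho+1}\right\rfloor.\qquad∎$$

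For $r\le2\rho$ we set $G_r=F_r$. This also vanishes in rows $0$ and $r$, and has depth at most one.

**Example 3.2.** For $\rho=2$, the labeling $G_9$ gives a shared size-512 FFT of depth 3. A path may multiply in rows 2 and 7. Its third multiplication is in row 5 if $j$ and $k$ agree in the binary digit of weight 4, and in row 4 otherwise. The split-radix FFT of this size has depth 4.

## 4. Bounding the Depth of Every Family Member

We attach to a labeling an integer height that can only fall along a path. We then show that its average must fall by about one in every $\rho+1$ rows.

### 4.1 Heights

Fix a labeling $f$ of order $r$ and interior depth $d$.

**Definition 4.1.** For $1\le t\le r$, the **height** $h_t(x,y)$ is the largest number of nonzero labels in rows $t,\dots,r-1$ on a path $(x,y')$, where $y'$ agrees with $y$ in positions below $t$.

We have $0\le h_t\le d$, and $h_t$ depends on $y$ only through $y_1,\dots,y_{t-1}$. Restricting the maximum to $y'_t=y_t$ gives, for $t<r$,
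$$h_t(x,y)\ge h_{t+1}(x,y),\quad\text{strictly if } f(v_t(x,y))\ne0.\tag{5}$$

**Definition 4.2.** The **coarse height** is
$$H_t(x,y)=\max_{y'}\,\min_{x'}\,h_t(x',y').$$
Here $y'$ ranges over the words that agree with $y$ in positions at most $t-\rho$, and $x'$ ranges over the words that agree with $x$ in positions at least $t+\rho$.

Thus $H_t$ is an integer between $0$ and $d$. It depends only on the bits $y_u$ with $u\le t-\rho$ and the bits $x_s$ with $s\ge t+\rho$.

Below, a maximum or minimum over one bit leaves all other bits fixed. It has no effect if the position lies outside $1,\dots,r$.

**Property 4.1.** For $1\le t<r$ and all $(x,y)$,
$$\min_{x_{t+\rho}}H_t\ \ge\ \max_{y_{t+1-\rho}}H_{t+1}.$$

*Proof.* When $t$ increases by one, the range of $y'$ in Definition 4.2 cannot grow, the range of $x'$ cannot shrink, and the height cannot increase. Hence $H_t\ge H_{t+1}$ everywhere. The claim follows because $H_{t+1}$ does not depend on $x_{t+\rho}$ and $H_t$ does not depend on $y_{t+1-\rho}$. ∎

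**Property 4.2.** For $1\le t\le r-\rho$ and all $(x,y)$,
$$\max_{x_{t+\rho}}H_t\ \ge\ 1+\min_{y_t}H_{t+\rho}.$$

*Proof.* Suppose that this fails at $(x,y)$, and let $z$ be the left side. Then $H_t\le z$ for both values of $x_{t+\rho}$, and $H_{t+\rho}\ge z$ for both values of $y_t$.

For $a\in\{0,1\}$, take $y'=y$ in the definition of $H_t$. This gives a word $x^a$ that has $a$ in position $t+\rho$, agrees with $x$ in all later positions, and satisfies $h_t(x^a,y)\le z$.

For $b\in\{0,1\}$, take a maximizing word in the definition of $H_{t+\rho}$. This gives a word $y^b$ that has $b$ in position $t$, agrees with $y$ in all earlier positions, and satisfies $h_{t+\rho}(x',y^b)\ge z$ whenever $x'$ agrees with $x$ from position $t+2\rho$ on. Both $x^0$ and $x^1$ qualify as $x'$.

On each of the four paths $(x^a,y^b)$ we therefore have
$$h_t(x^a,y^b)=h_t(x^a,y)\le z\le h_{t+\rho}(x^a,y^b).$$
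By (5), their labels in rows $t,\dots,t+\rho-1$ are all zero. Their nodes in earlier rows do not depend on $b$, and their nodes in later rows do not depend on $a$. So the four path sums, taken with signs $(-1)^{a+b}$, add to zero.

By Definition 2.1, the same signed sum is
$$\sum_{u\le s}c_{s-u}\,(x^1_s-x^0_s)(y^1_u-y^0_u).$$
A nonzero term needs $s\le t+\rho$, $u\ge t$ and $s-u\ge\rho$. Only $u=t$, $s=t+\rho$ remains, so the sum is $c_\rho\ne0$. This is a contradiction. ∎

### 4.2 Interior Depth

Property 4.2 can be met by a fall in the average height, or by a dependence of the height on one of two particular bits. Property 4.1 shows that such a dependence also forces a fall.

**Theorem 4.1.** Every labeling of order $r$ has interior depth at least $\lfloor r/(\rho+1)\rfloor$.

*Proof.* We may assume $r>\rho$. Let $\mathbb E$ denote the average over all $(x,y)$, and put $e_t=\mathbb EH_t$. The maximum and minimum of two numbers are equally far from their mean, so we can define nonnegative numbers
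$$\lambda_t=\mathbb E\max_{x_{t+\rho}}H_t-e_t=e_t-\mathbb E\min_{x_{t+\rho}}H_t,$$
$$\mu_t=\mathbb E\max_{y_{t-\rho}}H_t-e_t=e_t-\mathbb E\min_{y_{t-\rho}}H_t.$$
Averaging Properties 4.1 and 4.2 gives
$$\lambda_t+\mu_{t+1}\le e_t-e_{t+1}\qquad(1\le t<r),\tag{6}$$
$$1\le e_t-e_{t+\rho}+\lambda_t+\mu_{t+\rho}\qquad(1\le t\le r-\rho).\tag{7}$$

Sum (7) over $t$. Each of the nonnegative differences $e_u-e_{u+1}$ occurs in at most $\rho$ of the differences $e_t-e_{t+\rho}$. These therefore contribute at most $\rho(e_1-e_r)$. By (6), all the $\lambda$ and $\mu$ terms together contribute at most $e_1-e_r$. Hence
$$r-\rho\le(\rho+1)(e_1-e_r)\le(\rho+1)d.$$
Since $d$ is an integer, $d\ge\lceil(r-\rho)/(\rho+1)\rceil=\lfloor r/(\rho+1)\rfloor$. ∎

### 4.3 Total Depth

**Theorem 4.2.** Every labeling of order $r>2\rho$ has depth at least $\lfloor(r+2)/(\rho+1)\rfloor$.

*Proof.* Fix all bits of $x$ and $y$ outside positions $\rho+1,\dots,r-\rho$, with $y_1=x_r=1$. The resulting paths pass through one block between rows $\rho$ and $r-\rho$.

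On these paths, the labels in rows $0,\dots,\rho$ depend only on $x$, and those in rows $r-\rho,\dots,r$ depend only on $y$. Also, $\Phi[1,r]-\Phi[\rho+1,r-\rho]$ is a function of $x$ plus a function of $y$. After its first and last rows are adjusted, the block therefore carries a labeling of order $r-2\rho$. By Theorem 4.1, one of these paths has at least $\lfloor(r-2\rho)/(\rho+1)\rfloor$ nonzero labels strictly between rows $\rho$ and $r-\rho$.

Flipping $x_{\rho+1}$ alters this path only in rows $0,\dots,\rho$. It changes the path sum by $\pm c_\rho y_1\ne0$. So one of the two values of $x_{\rho+1}$ gives a nonzero label in those rows.

Likewise, flipping $y_{r-\rho}$ alters only rows $r-\rho,\dots,r$ and changes the sum by $\pm c_\rho x_r\ne0$. One of its values gives a nonzero label there. The three ranges of rows are disjoint, so we obtain a path with at least $2+\lfloor(r-2\rho)/(\rho+1)\rfloor$ nonzero labels. ∎

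## 5. Keeping the Traditional Operation Count

We now remove unnecessary multiplications from the shared FFTs of Section 3. In this section $\rho=q$, and $(c_d)$ is the sequence of Section 2.2.

### 5.1 Partitioning

On a path $(x,y)$, let $a$ be the position of the first 1 in $y$ and $b$ the position of the last 1 in $x$. If $a<b$, say that the path has **type** $(a,b)$ and **length** $\ell=b-a+1$. Its required sum is $\Phi[a,b]$. Every other path has required sum zero.

The nodes of such a path in rows $a,\dots,b-1$ determine $a$ and $b$, so they lie on paths of that type only. They can be identified with the interior nodes having $y_1=x_\ell=1$ in the flowgraph of order $\ell$. Give them their labels from $G_\ell$, and give all remaining nodes the label zero.

Since $G_\ell$ vanishes in its first and last rows, this is a labeling of order $m$. For $m>2q$ its depth is still at most $\lfloor(m+2)/(q+1)\rfloor$.

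There are $m-\ell+1$ types of length $\ell$. For $\ell>2q$, the nonzero labels of one type lie in $4^{q-1}$ disjoint blocks of order $r=\ell-2q$. We call these blocks **cores**. A core carries $F_r$, together with the terms that Theorem 3.2 adds to its first and last rows.

### 5.2 Switching

A **cell** of stage $t$ is a block between rows $t-1$ and $t$, that is, a size-2 butterfly. From a core we form a directed multigraph. Its vertices are the $r2^{r-1}$ cells and one extra vertex, the **ground**. Each of the $(r+1)2^r$ nodes becomes an arc from the cell above it to the cell below it. The ground stands in for the missing cell in rows $0$ and $r$. Each path through the core becomes a cycle through the ground.

**Definition 5.1.** Choose $z(S)\in A_0$ for each vertex $S$. To **switch** is to add $z(T)-z(S)$ to the label of every arc $S\to T$.

Switching preserves all path sums.

**Theorem 5.1.** Let $\Gamma=\{\pm1\}$ and $m\ge3$. There is a shared FFT of depth $\lfloor m/2\rfloor+1$ that uses only $n^{th}$ roots of unity and has at most $nm/2-n+1$ costly multiplications, the radix-2 count.

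*Proof.* Suppose that the arcs with label zero do not connect the multigraph of a core. Switch by a constant on one of their components so that an arc to or from another component becomes zero. No zero label is lost, so the depth does not rise.

Repeating this leaves at least $r2^{r-1}$ zero labels. At most $(r+2)2^{r-1}=\ell\,2^{\ell-3}$ labels are then nonzero. The same bound holds for $\ell=2$, where there is one node. The total is at most
$$\sum_{\ell=2}^m(m-\ell+1)\,\ell\,2^{\ell-3}=\frac{nm}2-n+1.$$
Property 2.1 gives the FFT, and Theorem 4.2 shows that its depth is exactly as stated. ∎

### 5.3 The Split-Radix Count

We count complex FLOPs in the traditional way, as in [8]. The additions cost $2nm$. A node costs nothing more if its label is zero, 4 FLOPs if its label is $c_2$, the class of $\omega_8$, and 6 FLOPs otherwise. Note that $c_2=-c_2$.

**Theorem 5.2.** Let $K=\mathbb C$, $\Gamma=\{\pm1,\pm i\}$ and $m\ge5$. There is a shared FFT of depth $\lceil m/3\rceil$ that uses only $n^{th}$ roots of unity and needs at most $4nm-6n+8$ FLOPs.

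*Proof.* The proof has three parts. We describe the multigraph of a core, switch it, and add up the costs.

*Marked arcs and components.* Mark all arcs in the first and last rows of the core. Mark interior arcs by following the construction of $F_r$:

- For $r\le2$, mark none.
- For $r=3$, mark the two arcs in row 2 with $y_1=x_3=1$. They have label $c_2$.
- For $r=4$, mark the 16 arcs in row 2.
- For $r\ge5$, mark the $2^r$ arcs that carry (3) or (4), and the marked interior arcs of the eight copies of $F_{r-3}$.

Unmarked arcs have label zero, and each path has at most $2+\lfloor r/3\rfloor$ marked arcs. A *component* will mean a maximal set of cells connected by unmarked arcs, ignoring direction.

For $r=1,2,3,4$ there are $1,1,1,8$ components. For every $r\ge2$, two first-stage cells that differ only in $x_2$ lie in the same component, as do two last-stage cells that differ only in $y_{r-1}$. For $r=3$ this is because there is one component. For other $r$ it is because rows $1$ and $r-1$ are unmarked.

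Let $r\ge5$ and fix $x_3,\dots,x_r$. The four corresponding arcs of row 1 join two cells of stage 1 to two cells of stage 2. The stage-2 cell with $y_1=x_r$ is a first-stage cell of a copy of $F_{r-3}$. The other three cells have no further unmarked arcs, so they merely join its component. The same holds at the bottom, with $y_1,\dots,y_{r-2}$ fixed. Thus the components correspond one-to-one to those of the eight copies.

Charge 6 for each marked interior arc, except 4 for the arcs marked in the case $r=3$. Let $T_r$ be this charge minus 8 times the number of components. Then $T_1,\dots,T_4$ are $-8,-8,0,32$, and $T_r=8T_{r-3}+6\cdot2^r$ for $r\ge5$. Hence
$$T_r=(2r-6)2^r.\tag{8}$$

*Twins and switching.* Contract each component to a vertex. Call two marked arcs *twins* if they now have the same tail and the same head and their labels differ by $c_2$. We pair arcs into twins as follows.

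- In the first row of the core, flip its first $x$-bit. The two arcs enter the same cell. The label $\alpha$ does not change. The terms added in Theorem 3.2 change by $c_2$, because the first $y$-bit of the type is 1. In the last row, flip the last $y$-bit of the core in the same way.
- For arcs carrying (4), flip $x_3$. By (2) and (4), the label changes by $\pm c_2(y_1-x_r)=c_2$. The arcs enter the same cell. Their tails are attached to first-stage cells of one copy of $F_{r-3}$ that differ only in its second $x$-bit. So the tails lie in the same component.
- For arcs carrying (3), flip $y_{r-2}$. The label changes by $\pm c_2(x_r+y_1-1)=c_2$. The arcs leave the same cell, and their heads lie in the same component by the corresponding fact about last-stage cells.

Apply the last two rules at every level of the recursion. The only marked arcs left unpaired belong to the innermost copies of $F_3$ or $F_4$, and a path has at most one of them. Every cell lies on a path, and that path is a cycle through the ground. The paired arcs therefore connect the contracted multigraph.

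Choose a spanning tree of paired arcs. It has one arc per component, and it never contains both arcs of a pair. Switch, with $z$ constant on components, so that every tree arc has label zero. Its twin then has label $c_2$, and the pair costs 4 FLOPs instead of the 12 charged.

Arcs within a component keep their labels. These include all unmarked arcs and the arcs charged 4. So the depth bound is preserved, and by (8) the multiplications of the core cost at most
$$12\cdot2^r+T_r=(2r+6)2^r.$$

*The total.* A type of length $\ell\ge5$ has four cores of order $\ell-4$, so it costs at most $(\ell-1)2^{\ell-1}$. The same bound holds for $\ell=3$, with two nodes of cost 4, and for $\ell=4$, with four nodes of cost 6. Types of length 2 cost nothing. The multiplications therefore cost at most
$$\sum_{\ell=3}^m(m-\ell+1)(\ell-1)2^{\ell-1}=2nm-6n+8.$$
Both sides vanish at $m=1,2$ and have second difference $(m-1)2^{m-1}$, which proves the equality. Adding $2nm$ gives the stated count. Property 2.1 gives the FFT, and Theorem 4.2 shows that its depth is exactly $\lceil m/3\rceil$. ∎

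## 6. Results

**Theorem 6.1.** Let $n=2^m$, let $K$ contain a primitive $n^{th}$ root of unity, and let $\Gamma$ have level $q$, where $1\le q<m$. Consider FFTs on the flowgraph of Definition 1.1, with arbitrary nonzero twiddle factors.

1. The minimum depth of a shared FFT is $1$ if $m\le2q$, and otherwise it is
$$\left\lfloor\frac{m+2}{q+1}\right\rfloor.$$
2. The minimum depth of any FFT is $1$ if $m\le2q+1$, and otherwise it is
$$\left\lfloor\frac{m+3}{q+2}\right\rfloor.$$

Both minima are attained with $n^{th}$ roots of unity.

*Proof.* Apply Property 2.1, with $(r,\rho)=(m,q)$ for the first part and $(r,\rho)=(m+1,q+1)$ for the second. If $r>2\rho$, Theorems 3.2 and 4.2 give matching bounds. If $\rho<r\le2\rho$, then $G_r$ has depth at most one, and depth zero is impossible because $\Phi[1,r]$ is not identically zero. ∎

Table 1 compares these minima with the traditional algorithms. By Theorems 5.1 and 5.2, the bold entries can be reached within the split-radix count in the complex case and within the radix-2 count in the number-theoretic case.

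| Size | Radix-2 | Radix-4, split-radix | Minimum, shared | Minimum, any | NTT, radix-2 | NTT, minimum shared |
|---|---|---|---|---|---|---|
| $2^6$ | 4 | 2 | **2** | 2 | 5 | **4** |
| $2^9$ | 7 | 4 | **3** | 3 | 8 | **5** |
| $2^{12}$ | 10 | 5 | **4** | 3 | 11 | **7** |
| $2^{18}$ | 16 | 8 | **6** | 5 | 17 | **10** |
| $2^{24}$ | 22 | 11 | **8** | 6 | 23 | **13** |

*Table 1: Depth of complex FFTs ($q=2$) and number-theoretic transforms ($q=1$).*

Depth and FLOP count respond differently to two kinds of freedom. Rescaled twiddle factors lower the FLOP count [4, 5]. By Theorem 6.1 they cannot lower the minimum depth on this flowgraph, even if every real scaling is free.

Separate left and right twiddle factors behave in the opposite way. They are discarded in [8] as unnecessary for minimizing FLOPs, yet they lower the minimum depth from $\lceil m/3\rceil$ to $\lceil m/4\rceil$ for $m\ge6$. The resulting FFT has free output factors, and each edge lies on $n/2$ of the $n^2$ paths. It therefore has at most $2n\lceil m/4\rceil$ costly edges and needs at most $5nm+O(n)$ FLOPs.

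## 7. Conclusions and Future Work

We determined the minimum multiplicative depth of FFTs on the radix-2 flowgraph, for every power-of-two size. For shared complex FFTs it is asymptotically two thirds of the radix-4 and split-radix depth. For shared number-theoretic transforms it is asymptotically half of the radix-2 depth. Neither reduction requires more operations than the split-radix or radix-2 algorithm, respectively.

Three questions remain open. First, Theorem 5.2 does not minimize FLOPs, and we do not know whether the counts found in [8] can be reached at minimum depth. Second, we do not know the lowest FLOP count at depth $\lceil m/4\rceil$. Finally, the construction uses the fact that two bits either agree or differ, and the lower bound uses the symmetry of two numbers about their mean. Flowgraphs of odd radix will need a replacement for both steps.
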